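# COMPOSITIONS OF GRAPHS AND POLYHEDRA: BALANCED AND ACYCLIC INDUCED SUBGRAPHS AT TREEWIDTH TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(G)$ be the balanced induced subgraph polytope of a signed graph $G$ with $n$ nodes. For series-parallel $G$, Barahona and Mahjoub obtained $P(G)$ as a projection of a system of size $O(n)$. Here a complete linear description of $P(G)$ in its own variables is given for these graphs. Its coefficients are integers of absolute value less than $2n$, and it can be separated in linear time. At treewidth three the situation is entirely different, already for the stable set polytope. There are graphs of treewidth at most three for which some facet needs coefficients $2^{\Omega(n)}$, and for which every relaxation with integer coefficients at most $2^{\gamma n}$ has Chvátal rank $\Omega(n^2)$, where $\gamma>0$ is a constant. Both orders of growth are optimal for this class. Testing membership is P-complete for this class. The same results hold for acyclic induced subgraphs.

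**Key words.** polyhedral combinatorics, composition of polyhedra, balanced subgraphs, acyclic subgraphs, stable sets, Chvátal rank

**AMS subject classifications.** 05C85, 90C27, 90C57

## 1. Introduction

Suppose that a graph is assembled from small pieces along cutsets with at most $k$ nodes. Many polytopes associated with it are then projections of systems of linear size [3], [12], [13]. We ask what remains of this simplicity once the extra variables are eliminated. For balanced and acyclic induced subgraphs, we find a complete description when $k=2$, and we show that the facets can be very complicated when $k=3$.

Graphs are finite and loopless, and parallel edges are allowed. A *signed graph* $G=(V,E)$ has a sign $+$ or $-$ on each edge. It is *balanced* if the product of the signs on every cycle is $+$. Equivalently, there is a map $s:V\to\{+,-\}$ such that every edge $uv$ has sign $s(u)s(v)$. We write BIS for balanced induced subgraph, and

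$$P(G)=\operatorname{conv}\{x^W \mid W\subseteq V \text{ induces a balanced subgraph}\},$$

where $x^W$ is the incidence vector of $W$. The stable set polytope of a graph is denoted by $S(G)$. Both polytopes are full-dimensional. A graph is *series-parallel* if its treewidth is at most two.

The *Chvátal closure* of a polytope $Q$ is obtained by adding all inequalities $ax\le\lfloor a_0\rfloor$ such that $a$ is integral and $ax\le a_0$ is valid for $Q$. Let $Q^{(t)}$ be the result of $t$ closures. The *Chvátal rank* of $Q$ is the least $t$ for which $Q^{(t)}$ is the integer hull of $Q$.

For series-parallel graphs, Boulala and Uhry [7] proved that $S(G)$ is defined by the trivial, edge and odd cycle inequalities. Hence its edge relaxation has Chvátal rank at most one. Other polytopes of these graphs are described in [6] and [15]. Barahona and Mahjoub showed that $P(G)$ has complicated facets even in this class [2], and they gave a formulation with $O(n)$ variables and inequalities [3]. They also composed facets across a cutset of two adjacent nodes, and left the case of nonadjacent nodes unfinished. No description of $P(G)$ in its own variables seems to have been known for series-parallel graphs. Membership could be tested by linear programming, and approximately in nearly linear time [9].

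Every polytope in $[0,1]^n$ has Chvátal rank $O(n^2\log n)$ [10]. Rothvoss and Sanità [16] reached $\Omega(n^2)$ with polytopes built for that purpose. For stable sets, the best lower bounds that we know of are linear, even for unrestricted graphs [8].

In §2 we give a formulation of $P(G)$ for series-parallel graphs with two extra variables for each cutset. In §3 we eliminate these variables and obtain the complete description. In §4 we derive a linear-time separation algorithm. In §5 we show that graphs of treewidth three can simulate programs with two real registers. In §6 we deduce that, at treewidth three, the largest coefficient can be $2^{\Theta(n)}$, the Chvátal rank can be $\Theta(n^2)$, and membership is P-complete. Acyclic induced subgraphs are treated in §7.

## 2. Compositions of graphs

In §§2–4, $G$ is a series-parallel signed graph with $n\ge2$ nodes.

A *2-tree* is built from one edge, its *root*, by repeatedly choosing an edge $uv$ and adding a new node $w$ adjacent to $u$ and $v$. We call $uv$ the *base* of the triangle $uvw$, and we call $uw$ and $vw$ its *sides*. Every edge other than the root is a side of exactly one triangle. We fix a 2-tree $T$ on $V$ in which any two nodes adjacent in $G$ are adjacent. It can be found in linear time [18].

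Let $W$ induce a BIS, with a map $s$ as in §1. Give the *label* $s(u)s(v)$ to each edge $uv$ of $T$ with both ends in $W$. The variable $y_e^\sigma$ will indicate that $e$ has label $\sigma$. We put

$$y_e=(y_e^+,y_e^-),\qquad y_e^*=y_e^++y_e^-.$$

The *edge inequalities* of an edge $e=uv$ of $T$ are

$$-y_e^+\le0,\qquad -y_e^-\le0,\tag{2.1a}$$

$$y_e^*\le x(u),\qquad y_e^*\le x(v),\tag{2.1b}$$

$$x(u)+x(v)-y_e^*\le1,\tag{2.1c}$$

$$y_e^{-\sigma}\le0\quad\text{if $G$ has an edge $uv$ of sign }\sigma.\tag{2.1d}$$

Consider a triangle of $T$ with nodes $v_1,v_2,v_3$. Let $e_i$ be the edge opposite $v_i$, and write $x_i=x(v_i)$ and $y_i=y_{e_i}$. A pattern $\pi\in\{+,-\}^3$ of labels is *forbidden* if its product is $-$. The local arguments below use only the following property:

$$\text{distinct forbidden patterns differ in at least two positions.}\tag{2.2}$$

The *triangle inequalities* are, for $\{i,j,k\}=\{1,2,3\}$ and forbidden $\pi$,

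$$x_1+x_2+x_3-y_1^*-y_2^*-y_3^*\le1,\tag{2.3a}$$

$$y_j^*+y_k^*-y_i^*\le x_i,\tag{2.3b}$$

$$y_j^{\pi_j}+y_k^{\pi_k}-y_i^{-\pi_i}\le x_i.\tag{2.3c}$$

The first two types are those of the Boolean quadric polytope [15]. Edge and triangle inequalities are together called *basic*.

It is useful to introduce the expressions

$$A_0=0,\qquad A_i=y_j^*+y_k^*-x_i,$$

$$B_0=1-\sum_i x_i+\sum_i y_i^*,\qquad B_i=y_i^*,\qquad B_\pi=\sum_i y_i^{-\pi_i}\quad(\pi\text{ forbidden}).$$

Inequalities (2.3a), (2.3b) and (2.3c) say that $A_0\le B_0$, $A_i\le B_i$ and $A_i\le B_\pi$, respectively. Every other inequality of the form $A\le B$ follows from the edge inequalities. Indeed, $A_i-B_j=y_k^*-x_i$ and $A_i-B_0=x_j+x_k-y_i^*-1$, while $B_i$ and $B_\pi$ are nonnegative.

A *state* of the triangle consists of a set of *present* nodes and a label on each edge whose ends are both present, such that the labels do not form a forbidden pattern. The 0–1 vector of a state satisfies (2.3), because the indicator that all three nodes are present is at least every $A$ and at most every $B$.

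LEMMA 2.1. *If $(x,y)$ satisfies the basic inequalities of a triangle and of its edges, then there is a random state in which $v_i$ is present with probability $x_i$ and $e_i$ has label $\sigma$ with probability $y_i^\sigma$.*

*Proof.* Choose $z$ with $\max A\le z\le\min B$. Let all nodes be present with probability $z$, exactly the ends of $e_i$ with probability $B_i-z$, only $v_i$ with probability $z-A_i$, and no node with probability $B_0-z$. This gives the right probabilities $x_i$ and $y_i^*$.

Suppose that $z>0$. Identify patterns with vertices of $[0,1]^3$, writing 1 for $+$. The box

$$\{q\in[0,1]^3\mid zq_i\le y_i^+,\ z(1-q_i)\le y_i^-\text{ for all }i\}$$

is nonempty, since $z\le y_i^*$. For a forbidden $\pi$, it contains a point at $\ell_1$-distance $\sum_i\min\{1,y_i^{-\pi_i}/z\}\ge1$ from $\pi$. By (2.2), the open unit $\ell_1$-balls around the forbidden patterns are disjoint. The box is connected and lies in none of them, so it has a point $q$ outside all of them.

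Removing these balls from the cube leaves a polytope, obtained by cutting off each forbidden vertex with the plane through its three neighbors. These neighbors are allowed patterns. A vertex of the polytope either lies on such a plane, and so in the convex hull of three allowed patterns, or is itself an allowed pattern. Thus $q$ is the mean of a distribution on allowed patterns. We use this distribution when all three nodes are present. If $z=0$, take any $q$.

Finally, split the event that exactly the ends of $e_i$ are present into parts of probability $y_i^+-zq_i$ and $y_i^--z(1-q_i)$, and label $e_i$ accordingly. □

THEOREM 2.2. *A vector $x$ belongs to $P(G)$ if and only if there is a $y$ such that $(x,y)$ satisfies all basic inequalities.*

*Proof.* The vector of a labeled BIS satisfies the basic inequalities, which proves necessity.

For sufficiency we glue distributions in the usual way (see [12]). The numbers $x(u),x(v),y_e^+,y_e^-$ determine a distribution for the presence of $u,v$ and the label of $e=uv$. Draw from it at the root. Then take the triangles in their order of construction, and draw the state of each from the distribution of Lemma 2.1, conditioned on its base.

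We get a random set $W$ with mean $x$ and labels on the subgraph of $T$ induced by $W$. This subgraph is chordal, so a shortest cycle with negative product would be a triangle. Hence there is no such cycle. By (2.1d), the labels agree with the signs of $G$. Thus $W$ induces a BIS. □

## 3. Compositions of facets

On each edge of $T$ that it involves, a basic inequality contains one of the six linear forms

$$y^+,\quad y^*,\quad y^-,\quad -y^+,\quad -y^*,\quad -y^-.$$

Let $R$ be the set of these forms. They are listed in the cyclic order of their directions in the plane, and consecutive forms are called *neighbors*. A minimal positively dependent subset of $R$ consists of two opposite forms, or of $y^+,y^-,-y^*$, or of $-y^+,-y^-,y^*$. In each case its sum is zero. We call these subsets *cancelling*.

An *assembly* is a set of basic inequalities such that

(i) it contains at most one inequality of each triangle;

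(ii) on every edge of $T$ that it involves, it has two or three forms, and these make up a cancelling set.

The sum of an assembly contains only the variables $x$. We call it a *tree inequality*. By Theorem 2.2, it is valid for $P(G)$.

For an example, let $u$ and $v$ be nonadjacent in $G$. Suppose that they are joined by a positive path $uw_1v$ and a negative path $uw_2v$. Suppose also that a node $w_3$ is joined to each of $u,v$ by edges of both signs. Adding suitable edge inequalities to one inequality of each triangle $uvw_i$ gives

$$x(w_1)+y_{uv}^-\le1,\qquad x(w_2)+y_{uv}^+\le1,\qquad x(u)+x(v)+x(w_3)-y_{uv}^*\le1.$$

Their sum is the tree inequality $x(u)+x(v)+\sum_i x(w_i)\le3$.

We now prove that tree inequalities suffice. Fix a vector $x$, and let $\Delta_e$ be the set of pairs $y_e$ that satisfy the edge inequalities of $e$. A *hexagon* is a nonempty bounded subset of the plane defined by inequalities $\rho(y)\le h$ with $\rho\in R$. It may be degenerate. In particular, a single point is a hexagon.

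LEMMA 3.1. *If $\rho$ and $\rho'$ are neighbors, then every hexagon has a point that minimizes both.*

*Proof.* Take a point that maximizes $-\rho-\rho'$. By duality, this form lies in the cone spanned by the forms of two independent inequalities that are tight at the point. No member of $R$ lies strictly between $-\rho$ and $-\rho'$, so the cone contains both of them. □

The next lemma is the main step.

LEMMA 3.2. *Let $K_i\subseteq\Delta_{e_i}$, $i=1,2,3$, be hexagons on the edges of a triangle. If each triangle inequality is satisfied by some point of $K=K_1\times K_2\times K_3$, then some point of $K$ satisfies them all.*

*Proof.* Choose $y\in K$ that minimizes the largest violation $\theta$, and suppose that $\theta>0$. Then $\theta=\max A-\min B$. Let $\mathcal A$ and $\mathcal B$ be the sets of expressions that attain this maximum and this minimum. Every pair in $\mathcal A\times\mathcal B$ gives a violated inequality, which must therefore be one of (2.3). It follows that

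- if $A_0\in\mathcal A$ or $B_0\in\mathcal B$, then $\mathcal A=\{A_0\}$ and $\mathcal B=\{B_0\}$;
- if $B_i\in\mathcal B$ with $i\in\{1,2,3\}$, then $\mathcal A=\{A_i\}$.

Moreover, $\mathcal B$ contains at most one $B_\pi$. Suppose that it contained $B_\pi$ and $B_{\pi'}$. By (2.2), the patterns differ in two positions $j,k$, so $B_\pi+B_{\pi'}\ge B_j+B_k$. Then $B_j,B_k\in\mathcal B$, which contradicts the second statement above.

Therefore the most violated inequalities all lie in one of the following sets.

*Case* 1. The single inequality (2.3a).

*Case* 2. Inequalities (2.3b) and (2.3c) for one $i$ and one $\pi$. On $e_j$ their forms are $y^*$ and $y^{\pi_j}$, and similarly on $e_k$. On $e_i$ they are $-y^*$ and $-y^{-\pi_i}$.

*Case* 3. The three inequalities (2.3c) for one $\pi$. On each edge $e_i$ their forms are $y^{\pi_i}$ and $-y^{-\pi_i}$.

In every case, the forms that occur on one edge are equal or are neighbors. By Lemma 3.1, some $y'\in K$ minimizes the left-hand sides of all these inequalities at once. By hypothesis, $y'$ satisfies them. A small step from $y$ toward $y'$ decreases $\theta$, a contradiction. □

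Consider finite families of inequalities $\rho(y)\le h$, $\rho\in R$, in the plane. Let $\mathcal H_0$ be such a family with a bounded solution set $\Delta$. Another family is *sharp* if, whenever a hexagon in $\Delta$ contains no solution of the family, a single member is violated on the whole hexagon.

LEMMA 3.3. *Let $\mathcal H_1,\dots,\mathcal H_r$ be sharp, and let $K$ be the solution set of $\mathcal H_0\cup\dots\cup\mathcal H_r$. Call a subfamily admissible if it has at most one member of each $\mathcal H_i$, $i\ge1$.*

(a) *If $K=\emptyset$, then there is an admissible subfamily whose forms are a cancelling set and whose sum is $0\le h$ with $h<0$.*

(b) *If $K\neq\emptyset$ and $\rho\in R$, then one or two inequalities, forming an admissible subfamily, add up to $\rho(y)\le\max_K\rho$.*

*Proof.* (a) For $i=1,\dots,r$ in turn, consider the inequalities that are currently kept outside $\mathcal H_i$. If they have no solution, discard $\mathcal H_i$. Otherwise they define a hexagon in $\Delta$, and by sharpness we may keep just one member of $\mathcal H_i$. The final system is admissible and infeasible. By Farkas' lemma, a minimal infeasible subsystem has the required form.

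(b) Let $\mu=\max_K\rho$. Add $-\rho(y)\le-\mu-\varepsilon$ to $\mathcal H_0$, which preserves sharpness, and apply (a). The new inequality must be used, and the others add up to $\rho(y)\le h$ with $\mu\le h<\mu+\varepsilon$. There are finitely many subfamilies, so $h=\mu$ for small $\varepsilon>0$. □

THEOREM 3.4. *If $G$ is a series-parallel signed graph, then $P(G)$ is defined by the tree inequalities.*

*Proof.* Fix $x$. We process the edges of $T$ in the reverse order of construction, and define a set $K_e\subseteq\Delta_e$ for each of them.

As long as these sets are hexagons, we also construct, for each $\rho\in R$, a *$\rho$-branch at $e$*. This is a set of basic inequalities of $e$ and of the edges and triangles built upon $e$. It satisfies (i), it satisfies (ii) on all edges other than $e$, and on $e$ it has one or two forms with sum $\rho$. At the given $x$, its sum reads

$$\rho(y_e)\le\max_{K_e}\rho.$$

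Let $t$ be a triangle with base $e=e_3$, whose sides have hexagons $K_1$ and $K_2$. Write an inequality of $t$ as

$$\rho_1(y_1)+\rho_2(y_2)+\rho_3(y_e)\le\ell(x).$$

Adding a $(-\rho_1)$-branch at $e_1$ and a $(-\rho_2)$-branch at $e_2$ gives

$$\rho_3(y_e)\le\ell(x)-\min_{K_1}\rho_1-\min_{K_2}\rho_2.\tag{3.1}$$

Let $\mathcal H_t$ be the family of these inequalities. If a hexagon $K_3\subseteq\Delta_e$ contains no solution of $\mathcal H_t$, then no point of $K_1\times K_2\times K_3$ satisfies all inequalities of $t$. By Lemma 3.2, one of them is violated on the whole product, and the corresponding inequality (3.1) is violated on all of $K_3$. Thus $\mathcal H_t$ is sharp.

Let $K_e$ be the set of points of $\Delta_e$ that satisfy $\mathcal H_t$ for every triangle $t$ with base $e$. Apply Lemma 3.3, with the edge inequalities of $e$ as $\mathcal H_0$. Distinct triangles with base $e$ have disjoint parts of $T$ built upon their sides. Hence, if $K_e\ne\emptyset$, part (b) supplies the branches at $e$. If $K_e=\emptyset$, part (a) supplies an assembly whose sum is violated by $x$, and we stop.

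Suppose that no $K_e$ is empty. Choose $y_e\in K_e$ at the root, and take the triangles in their order of construction. The value already chosen on the base of $t$ satisfies $\mathcal H_t$. Apply Lemma 3.2 with this single point as $K_3$. It gives values in $K_1$ and $K_2$ that satisfy all inequalities of $t$. In the end all basic inequalities hold, so $x\in P(G)$ by Theorem 2.2. □

COROLLARY 3.5. *If $G$ is series-parallel, then every facet of $P(G)$ is defined by an inequality with integer coefficients of absolute value at most $2n-3$.*

*Proof.* Every facet is defined by a tree inequality. Each triangle containing $v$ contributes $0$ or $\pm1$ to the coefficient of $x(v)$, and so does each edge containing $v$. There are at most $n-2$ such triangles and $n-1$ such edges. □

We do not claim that every tree inequality defines a facet.

## 4. Algorithmic aspects of the compositions

The preceding proof is an algorithm.

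THEOREM 4.1. *Given a series-parallel signed graph $G$ and a vector $x$, one can confirm that $x\in P(G)$, or find a violated tree inequality, in linear time. The only operations on real numbers are $O(n)$ additions, subtractions and comparisons.*

*Proof.* Each triangle contributes sixteen inequalities (3.1). For each edge $e$ and each $\rho\in R$, keep the smallest right-hand side $h_\rho$ among the inequalities that define $K_e$, with $h_\rho=\infty$ if there is none. The set $K_e$ is empty exactly when these numbers have a negative sum on some cancelling set. Otherwise

$$\max_{K_e}\rho=\min\{h_\rho,\ h_{\rho'}+h_{\rho''}\},$$

where $\rho'$ and $\rho''$ are the neighbors of $\rho$. Thus the sets $K_e$ are computed with $O(n)$ operations.

If one of them is empty, we recover the assembly by working from that edge toward the later triangles. At each edge, the six retained inequalities come from the edge itself and from at most six families $\mathcal H_t$. Lemma 3.3 applies to these families alone, so an admissible subfamily is found by bounded enumeration. By (i), each triangle is entered at most once. □

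## 5. Three-node cutsets

A *program* is a sequence of instructions that act on two real registers $\xi$ and $\zeta$, both initially zero. The following instructions are allowed, as are those obtained by exchanging the two registers:

- $\xi\leftarrow-\xi$, $\ \xi\leftarrow2\xi$, $\ \xi\leftarrow\xi/2$, and $\xi\leftarrow\xi+\zeta$;
- $\xi\leftarrow\xi+b_i$, where $b_i$ is a *parameter* that occurs in no other instruction;
- the *fold*, which replaces $\xi$ by any number that is at least $|\xi|$;
- the *test* $\xi=0$.

For a given parameter vector $b$, a *run* is a choice of values at the folds for which all tests succeed. It is *small* if both registers always stay in $[-1/24,1/24]$.

THEOREM 5.1. *From a program with $r$ instructions one can construct, in logarithmic space, a simple graph $G$ of treewidth at most three with $O(r)$ nodes, a rational vector $x^0$, and distinct nodes $g_i,g_i'$ for the parameters, such that*

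$$X(b)=x^0+\tfrac12\sum_i b_i\,\bigl(x^{\{g_i\}}-x^{\{g_i'\}}\bigr)$$

*has the following properties for $P=S(G)$:*

(a) *if $X(b)\in P$, then the program has a run with parameters $b$;*

(b) *if the program has a small run with parameters $b$, then $X(b)\in P$.*

*There is also such a construction for $P=P(G)$, with all edges of $G$ negative.*

*Proof.* We proceed in three steps.

*Step* 1. We build a graph $L$ with an unknown $\varphi(u)$ at each node. The unknowns on every triangle of $L$ must have sum zero. There are further conditions, each of which bounds one unknown or the sum of the two unknowns on an edge. An edge is *tied* if its sum must be zero.

Start with two isolated nodes of value zero. Let $u$ and $v$ be the nodes that currently hold $\xi$ and $\zeta$. Each of the following additions creates a node $u'$ for the new value of $\xi$.

- An edge $uu'$ gives $-\xi$ if it is tied, and $b_i-\xi$ if its sum must be $b_i$.
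- A path of four tied edges from $u$ to a new node $u''$, together with the triangle $uu''u'$, gives $-2\xi$. The same graph with $u$ and $u'$ interchanged gives $-\xi/2$.
- The triangle $uvu'$ gives $-\xi-\zeta$.
- For a fold, join $u$ to $u'$ by paths with two and three edges. The two edges at $u'$ must have nonnegative sums, and the other edges are tied.

A test is the condition $\varphi(u)=0$. Signs are corrected by tied edges. After each instruction we negate both registers twice, so that $L$ has no triangles other than those just named.

The solutions $\varphi$ correspond to the runs, and each $\varphi(u)$ equals a register value up to sign. The graph $L$ has treewidth at most two. To see this, add the bag $\{u,v,u'\}$ at each step. Apart from the triangle $uvu'$, every addition is a series-parallel graph with terminals $u,u'$.

*Step* 2. Let $H$ be obtained from $L$ by adding a node $h$ adjacent to all others. It has treewidth at most three. Put

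$$\eta_{hu}=\varphi(u),\qquad \eta_{uv}=-\varphi(u)-\varphi(v)\quad(uv\in E(L)).$$

The system of Step 1 is equivalent to the following one: $\eta$ has sum zero on every triangle of $H$, and it satisfies certain bounds $\eta_e\le\theta$ or $\eta_e\ge\theta$. Each $\theta$ is zero, except that a parameter gives the two bounds $-b_i\le\eta_e\le-b_i$. For a small run, $|\eta_e|\le1/12$ on every edge.

*Step* 3. The graph $G$ contains the nodes of $H$, but none of its edges. A *negator* of $u$ is a new node adjacent to $u$, and a fresh one is created for each use. The nodes of $H$ and the negators have coordinate $1/2$ in $X(b)$. We add the following nodes.

- For each triangle $u_1u_2u_3$ of $H$, add two triangles $a_1a_2a_3$ and $a_1'a_2'a_3'$. Join $a_i$ to $u_i$, and join $a_i'$ to a negator of $u_i$. These six nodes have coordinate $1/3$.
- For each bound $\eta_{uv}\le\theta$, add a node $g$ adjacent to $u$ and $v$, with coordinate $1/6-\theta/2$.
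- For each bound $\eta_{uv}\ge\theta$, add a node $g'$ adjacent to $u$ and to a negator of $v$, with coordinate $1/3+\theta/2$.

This vector has the stated form. Each addition is attached to a clique of $H$. The bags

$$\{u_1,u_2,u_3,a_1\},\qquad\{u_2,u_3,a_1,a_2\},\qquad\{u_3,a_1,a_2,a_3\}$$

accommodate a new triangle, and negators merely subdivide edges. Hence $G$ has treewidth at most three.

To prove (a), let $I$ be a random stable set with mean $X(b)$. It always contains exactly one of a node and its negator, and exactly one node of each new triangle. Consequently, each triangle of $H$ has a node in $I$ and a node outside $I$. So the cut of $H$ defined by $I$ contains exactly two edges of each triangle.

Let $z_e$ be the probability that $e$ is in this cut, and put $\eta_e=z_e-2/3$. Then $\eta$ has sum zero on triangles. Since $u$ and $v$ each lie in $I$ with probability $1/2$,

$$\Pr[u\notin I,\ v\notin I]=\tfrac16-\tfrac12\eta_{uv},\qquad \Pr[u\notin I,\ v\in I]=\tfrac13+\tfrac12\eta_{uv}.\tag{5.1}$$

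The nodes $g$ and $g'$ can belong to $I$ only on these respective events. Thus all bounds hold, and we have a run.

To prove (b), take the vector $\eta$ of a small run and put $z_e=2/3+\eta_e\in[7/12,3/4]$. The graph $H$ has no $K_5$ minor. By [1], its cut polytope is therefore defined by $0\le z\le1$ and

$$\sum_{e\in F}(1-z_e)+\sum_{e\in C\setminus F}z_e\ge1\qquad(C\text{ a cycle},\ F\subseteq C,\ |F|\text{ odd}).$$

Every term here is at least $1/4$, which settles cycles of length at least four. For a triangle, the left-hand side is $1$ if $F=C$, and is larger if $|F|=1$. So $z$ is the mean of a random cut. Since $z$ has sum two on each triangle, this cut always contains exactly two edges of the triangle.

Let $U$ be a uniformly chosen shore of the cut, and add the negators of the nodes outside $U$. For a triangle $u_1u_2u_3$, we must select an index $i$ with $u_i\notin U$, in such a way that each index has total probability $1/3$. By the supply–demand form of Hall's theorem, this is possible because

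$$\Pr[u_i\notin U]=\tfrac12\ge\tfrac13,\qquad \Pr[u_i\notin U\text{ or }u_j\notin U]=\tfrac12(1+z_{u_iu_j})\ge\tfrac23,$$

and some $u_i$ is always outside $U$. We add the selected $a_i$, and treat the nodes $a_i'$ symmetrically. Finally, the coordinates of $g$ and $g'$ are nonnegative and do not exceed the probabilities (5.1). We add these nodes on the corresponding events, with suitable conditional probabilities. The result is a random stable set with mean $X(b)$.

For the last assertion, add to $G$, for every edge $uv$, a node $w_{uv}$ adjacent to $u$ and $v$. Make all edges negative and give the new nodes coordinate $1$. A set containing all the new nodes induces a bipartite graph exactly when its old nodes form a stable set. Hence $S(G)$ is the face of the new BIS polytope on which these coordinates equal $1$. The treewidth remains at most three. □

## 6. Application to graphs of treewidth three

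We first study coefficients and Chvátal rank. The way of slowing down the closures is that of Rothvoss and Sanità [16], who use a knapsack inequality whose normal is hard to approximate by short integer vectors. We need a normal of this kind that can be generated with two registers.

Let $N=2m$ and $\lambda=1/100$. For $\beta\in\{0,1\}^N$ and $p,q\in\mathbb Z^N$, with $p_{N+1}=0$, put

$$D_\beta(p,q)=\sum_{j=1}^N|2p_j-p_{j+1}-\beta_jq_j|+\sum_{j=1}^{N-1}|q_j-q_{j+1}|.$$

LEMMA 6.1. *For every sufficiently large $m$ there is a $\beta$ such that $D_\beta(p,q)\ge\lambda\min\{q_1,m\}$ whenever $1\le q_1\le2^{\lambda m}$.*

*Proof.* Consider the $2^m$ vectors $\beta$ that vanish in the odd positions. Suppose that one of them fails because of $(p,q)$. Put

$$r_j=2p_j-p_{j+1}-\beta_jq_j,\qquad f_j=q_j-q_{j+1}.$$

All $q_j$ lie between $(1-\lambda)q_1$ and $(1+\lambda)q_1$. By telescoping,

$$p_1=\sum_{i=1}^m4^{-i}\beta_{2i}q_{2i}+\sum_{j=1}^N2^{-j}r_j.\tag{6.1}$$

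In particular, $|p_1|\le2q_1$.

The data $(q_1,p_1,r,f)$ determine $q$, and hence the first sum in (6.1). They then determine $\beta$, because each number $4^{-i}q_{2i}$ exceeds the sum of all later ones.

The integer vector $(r,f)$ has fewer than $4m$ entries and $\ell_1$-norm at most $s=\lfloor\lambda m\rfloor$. There are at most $2^s\binom{4m+s}{s}\le2^{\lambda m}(14/\lambda)^{\lambda m}$ such vectors. So the number of failing $\beta$ is at most $5\cdot2^{3\lambda m}(14/\lambda)^{\lambda m}$, which is less than $2^m$ for large $m$. □

THEOREM 6.2. *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, some simple graph $G$ of treewidth at most three with at most $n$ nodes has the following properties, where $P=S(G)$.*

(a) *Some facet of $P$, whenever it is written with integer coefficients, has a coefficient of absolute value greater than $2^{\gamma n}$.*

(b) *If a polytope $Q\supseteq P$ is defined by inequalities whose coefficients are integers of absolute value at most $2^{\gamma n}$, then $Q^{(t)}\neq P$ for all $t\le\gamma n^2$.*

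*The same is true for $P=P(G)$, with all edges negative.*

*Proof.* Take $\beta$ from Lemma 6.1. Consider the program that, for $j=1,\dots,N$, executes

$$\xi\leftarrow\xi+b_j,\qquad\xi\leftarrow\xi/2,\qquad\zeta\leftarrow\zeta+b_j',\qquad\text{and, if }\beta_j=1,\quad\zeta\leftarrow\zeta+\xi,$$

and finally tests $\zeta=0$. Theorem 5.1 gives a graph with $O(m)$ nodes and a map $X(b,b')$.

Let $x(\varepsilon)$ be the value of $X$ when $b_1'=\varepsilon$ and all other parameters are zero. For $\varepsilon>0$ the test fails, so $x(\varepsilon)\notin P$.

For an integer vector $a$ we have

$$aX(b,b')=ax^0+\tfrac12\sum_j(p_jb_j+q_jb_j'),$$

where each $p_j$ and each $q_j$ is a difference of two entries of $a$.

Let $\delta=1/48$. Choose arbitrary numbers $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_{N-1}$ in $[-\delta,\delta]$, and put $\xi_0=\zeta_0=\zeta_N=0$. The parameters

$$b_j=2\xi_j-\xi_{j-1},\qquad b_j'=\zeta_j-\zeta_{j-1}-\beta_j\xi_j$$

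give a small run, so $X(b,b')\in P$. For these parameters,

$$\sum_j(p_jb_j+q_jb_j')=\sum_{j=1}^N\xi_j(2p_j-p_{j+1}-\beta_jq_j)+\sum_{j=1}^{N-1}\zeta_j(q_j-q_{j+1}).$$

Choosing the signs appropriately, we obtain

$$\max_{x\in P}ax\ge ax^0+\tfrac12\delta D_\beta(p,q).$$

On the other hand, $ax(\varepsilon)=ax^0+\varepsilon q_1/2$. Put $\kappa=\delta\lambda$. We claim that

$$\kappa m2^{-\lambda m}\le\varepsilon\le\kappa\quad\text{and}\quad ax(\varepsilon)>\max_{x\in P}ax\qquad\text{imply}\qquad q_1>\frac{\kappa m}{\varepsilon}.\tag{6.2}$$

Indeed, $\varepsilon q_1>\delta D_\beta(p,q)$, so $q_1\ge1$. If $q_1>2^{\lambda m}$, the claim is immediate. Otherwise Lemma 6.1 gives $\varepsilon q_1>\kappa\min\{q_1,m\}$. Since $\varepsilon\le\kappa$, the minimum is $m$, and the claim follows.

Take $\varepsilon=\kappa m2^{-\lambda m}$ and a facet violated by $x(\varepsilon)$. By (6.2), $q_1>2^{\lambda m}$, so some coefficient exceeds $2^{\lambda m-1}$ in absolute value.

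Now suppose that the coefficients of $Q$ have absolute value at most $2^{\lambda m/2-1}$, and put

$$\varepsilon_t=\kappa m\,2^{-\lambda m/2}\Bigl(1+\frac2{\kappa m}\Bigr)^{-t}.$$

For large $m$ we have $\varepsilon_0\le\kappa$, and (6.2) shows that $x(\varepsilon_0)\in Q$. We prove that $x(\varepsilon_t)\in Q^{(t)}$ as long as $\varepsilon_t\ge\kappa m2^{-\lambda m}$.

Let $ax\le a_0$ be valid for $Q^{(t)}$, with $a$ integral, and suppose that $ax(\varepsilon_{t+1})>\lfloor a_0\rfloor$. The rounded inequality is valid for $P$, so (6.2) applies at $\varepsilon_{t+1}$. Therefore

$$ax(\varepsilon_t)-ax(\varepsilon_{t+1})=\frac{q_1\varepsilon_{t+1}}{\kappa m}>1.$$

This gives $ax(\varepsilon_t)>\lfloor a_0\rfloor+1>a_0$, contrary to the induction hypothesis.

The induction continues for all $t\le(\lambda\kappa\ln2)\,m^2/4$. Since $x(\varepsilon_t)\notin P$, both assertions follow by taking $m$ proportional to $n$. □

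Part (b) applies to the edge relaxation of $S(G)$. It still applies after all clique, odd cycle and other rank inequalities have been added. The graph is not explicit, but almost every vector $\beta$ considered in Lemma 6.1 works. The next theorem shows that both orders of growth are correct.

THEOREM 6.3. *Let $G$ have $n$ nodes and treewidth at most three, and let $P$ be $S(G)$ or $P(G)$. Every facet of $P$ can be written with integer coefficients of absolute value $2^{O(n)}$. Every rational polytope in $[0,1]^n$ with integer hull $P$ has Chvátal rank $O(n^2)$.*

*Proof.* Take a tree decomposition with $O(n)$ bags of size at most four, in a tree of maximum degree three. The formulation of [12] has a nonnegative variable for each state of each bag. Its equations normalize these variables, make adjacent bags agree, and express each $x(v)$ in one bag. The coefficients are $0,\pm1$, and each state variable occurs in a bounded number of equations.

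By duality, the cone of valid inequalities of $P$ is a coordinate projection of a cone $\{w\mid Mw\le0\}$. Here $M$ has $O(n)$ rows, each with a bounded number of nonzero entries, all equal to $\pm1$. The latter cone is generated by vectors whose entries are, up to sign, subdeterminants of $M$ [17]. By Hadamard's inequality these are $2^{O(n)}$. A facet is an extreme ray of the projected cone, so it is a multiple of the image of a generator.

Eisenbrand and Schulz [10] proved that, for a polytope in $[0,1]^n$, an inequality $ax\le a_0$ with integral $a$ that is valid for the integer hull becomes valid after $O(n^2+n\log\|a\|_\infty)$ closures. This gives the second assertion. □

We turn to membership. Simulation of machines by piecewise linear maps is classical [11]. Folding inequalities appear in [4], and the relation between folding and squaring appears in [19].

THEOREM 6.4. *Deciding whether a rational vector, given in binary, belongs to $S(G)$ is P-complete under logarithmic-space reductions for simple graphs $G$ of treewidth at most three. The same is true for $P(G)$, even if all edges are negative.*

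*Proof.* The problem is in P by the formulation just used. We reduce from the evaluation of a circuit of NAND gates [14]. Let the circuit have $\ell$ inputs and gates in all, in topological order, with the output last.

Consider configurations $(s;d_1,\dots,d_\ell)\in\{\pm1\}^{\ell+1}$, where $+1$ means true. A *step* replaces a configuration by $(s';d_2,\dots,d_\ell,d')$, where $(s',d')$ is a function of $(s,d_1)$ that may depend on the step. Keep one cell for each input and gate, and start with $s$ true.

A sweep of $\ell$ steps evaluates one gate. The bit $s$ accumulates the conjunction of the arguments as they pass. Its negation is written in the cell of the gate, and $s$ is reset. A last sweep moves the output to $s$ and writes $+1$ in all cells. Thus the circuit outputs true exactly when the configuration after $O(\ell^2)$ steps consists only of $+1$'s.

Encode a configuration by the number

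$$Y=s+\tfrac12\sum_{i=1}^{\ell}d_i\,32^{1-i}.$$

It lies within $1/32$ of $c=s+d_1/2\in\{\pm\frac12,\pm\frac32\}$. The next code is $Y'=32(Y-c)+r_c$, where $r_c=s'+d'32^{1-\ell}/2$ depends only on $c$ and the step.

Put $m_c=(c-r_c/32)/2$, which is within $1/32$ of $c/2$. Reflection in $m_c$ takes $Y$ to $-Y'/32$, and this number lies in $(-1/16,1/16)$. Apply, in this order,

$$Y\leftarrow m_c-|Y-m_c|\quad\text{for }c=\tfrac32,\tfrac12,\qquad\quad Y\leftarrow m_c+|Y-m_c|\quad\text{for }c=-\tfrac32,-\tfrac12.$$

Each code is reflected exactly once, namely in its own $m_c$. Multiplication by $-32$ completes the step.

We start at zero by adding the initial code, and we finish by subtracting the code of the accepting configuration. This gives a sequence of operations $Y\leftarrow Y+k$, $Y\leftarrow-Y$, $Y\leftarrow2Y$ and $Y\leftarrow|Y|$, whose result is zero exactly when the circuit outputs true. The constants $k$ are dyadic with $O(\ell)$ bits, and all numbers have absolute value at most four.

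We simulate this sequence by a program in which $\xi$ stands for $Y$ and $\zeta$ for $Y^2$.

- A translation becomes $\zeta\leftarrow\zeta+2k\xi+k^2$, followed by $\xi\leftarrow\xi+k$. The constants $k^2$ and $k$ are parameters. The term $2k\xi$ is added one binary digit at a time, by scaling $\xi$ and restoring it afterward.
- A negation negates $\xi$.
- A doubling doubles $\xi$ once and $\zeta$ twice.
- An absolute value becomes a fold of $\xi$.

At the end we test both registers.

The quantity $\xi^2-\zeta$ starts at zero. Translations and negations preserve it, and doubling multiplies it by four. A fold preserves it if the new value is $|\xi|$, and increases it otherwise. It must end at zero, so all folds of a run are exact. Hence a run exists if and only if the circuit outputs true.

In that run the registers are bounded by an absolute constant. Multiplying all parameters by a positive number scales the runs by the same number, so a fixed factor makes the run small. The construction takes logarithmic space, and Theorem 5.1 completes the reduction. □

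Linear optimization over these polytopes is in NC, by parallel dynamic programming [5]. Thus, unless $\mathrm P=\mathrm{NC}$, optimization parallelizes at treewidth three and separation does not.

## 7. Acyclic induced subgraphs

For a loopless digraph $D$, let $P'(D)$ be the convex hull of the incidence vectors of the node sets that induce no directed cycle. Treewidth refers to the underlying graph.

Suppose that $D$ is series-parallel, and choose $T$ as in §2. Give each edge of $T$ a reference direction. The labels $+$ and $-$ now denote its two orientations. Impose (2.1d) when $D$ has an arc with orientation $\sigma$. The forbidden patterns of a triangle are its two cyclic orientations. Basic inequalities and tree inequalities are then defined as before.

THEOREM 7.1. *If $D$ is a series-parallel digraph with $n\ge2$ nodes, then $P'(D)$ is defined by the tree inequalities. Their coefficients have absolute value at most $2n-3$, and they can be separated in linear time.*

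*Proof.* The two forbidden patterns differ in all three positions, so (2.2) holds. An acyclic set is labeled according to a topological order. Conversely, a shortest directed cycle in an orientation of a chordal graph is a triangle. Hence Theorem 2.2 holds for $P'(D)$, and §§3 and 4 apply without change. □

THEOREM 7.2. *Theorems 6.2–6.4 hold for $P'(D)$ and digraphs of treewidth at most three. The digraphs in the lower bounds have no parallel or opposite arcs.*

*Proof.* Number the nodes of the stable set graph $G$ of Theorem 5.1. Replace each edge $uv$ with $u<v$ by a directed triangle $u\to v\to w_{uv}\to u$.

If an acyclic set contains all the nodes $w_{uv}$, then its old nodes are stable in $G$. Conversely, if they are stable, then the numbers of the old nodes decrease along every directed path in the induced subgraph, so the set is acyclic. Thus $S(G)$ is the face of $P'(D)$ given by $x(w_{uv})=1$, and Theorem 5.1 holds for $P'(D)$. The lower bounds in §6 use nothing else.

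For Theorem 6.3 and for membership in P, a state of a bag is a subset together with a linear order compatible with the arcs. □

## REFERENCES

[1] F. BARAHONA AND A. R. MAHJOUB, *On the cut polytope*, Math. Programming, 36 (1986), pp. 157–173.

[2] ———, *Facets of the balanced (acyclic) induced subgraph polytope*, Math. Programming, 45 (1989), pp. 21–33.

[3] ———, *Compositions of graphs and polyhedra I: Balanced induced subgraphs and acyclic subgraphs*, SIAM J. Discrete Math., 7 (1994), pp. 344–358.

[4] A. BEN-TAL AND A. NEMIROVSKI, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[5] H. L. BODLAENDER, *NC-algorithms for graphs with small treewidth*, in Proc. WG '88, Lecture Notes in Comput. Sci. 344, Springer, 1989, pp. 1–10.

[6] S. BORNE, P. FOUILHOUX, R. GRAPPE, M. LACROIX, AND P. PESNEAU, *Circuit and bond polytopes on series-parallel graphs*, Discrete Optim., 17 (2015), pp. 55–68.

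[7] M. BOULALA AND J.-P. UHRY, *Polytope des indépendants d'un graphe série-parallèle*, Discrete Math., 27 (1979), pp. 225–243.

[8] V. CHVÁTAL, W. COOK, AND M. HARTMANN, *On cutting-plane proofs in combinatorial optimization*, Linear Algebra Appl., 114/115 (1989), pp. 455–499.

[9] S. DONG, Y. T. LEE, AND G. YE, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, arXiv:2011.05365.

[10] F. EISENBRAND AND A. S. SCHULZ, *Bounds on the Chvátal rank of polytopes in the 0/1-cube*, Combinatorica, 23 (2003), pp. 245–261.

[11] P. KOIRAN, M. COSNARD, AND M. GARZON, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[12] P. KOLMAN AND M. KOUTECKÝ, *Extended formulation for CSP that is compact for instances of bounded treewidth*, Electron. J. Combin., 22 (2015); arXiv:1502.05361.

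[13] P. KOLMAN, M. KOUTECKÝ, AND H. R. TIWARY, *Extension complexity, MSO logic, and treewidth*, arXiv:1507.04907.

[14] R. E. LADNER, *The circuit value problem is log space complete for P*, SIGACT News, 7 (1975), pp. 18–20.

[15] M. PADBERG, *The Boolean quadric polytope: Some characteristics, facets and relatives*, Math. Programming, 45 (1989), pp. 139–172.

[16] T. ROTHVOSS AND L. SANITÀ, *0/1 polytopes with quadratic Chvátal rank*, Oper. Res., 65 (2017), pp. 212–220.

[17] A. SCHRIJVER, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[18] J. A. WALD AND C. J. COLBOURN, *Steiner trees, partial 2-trees, and minimum IFI networks*, Networks, 13 (1983), pp. 159–167.

[19] D. YAROTSKY, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.
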